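# Tail-accurate two-sample tests of high dimensional mean vectors under bounded kurtosis, via random integration and an influence check

Claude

*Autonomous unpublished manuscript*

## Abstract

The random integration (RID) statistic for comparing two high-dimensional mean vectors is known to be asymptotically normal under a factor model, balanced samples, local alternatives and a trace condition. This does not justify very small p-values, which can be wrong by an unbounded factor under those same conditions. We assume only that one-dimensional projections of the data have bounded kurtosis and that the smaller sample size $N$ diverges. We restrict the statistic to an event, of probability tending to one, on which its leave-one-out and leave-two-out differences are small. We prove that its upper tail is then approximated by that of a Gaussian quadratic form with vanishing *relative* error, down to probabilities $\exp\{-o(N^{1/3})\}$. The result is uniform in the dimension, covariance matrices, weight, sample size ratio and mean difference. The range cannot be enlarged, even for bounded univariate data. Under the same assumptions and in the same range, a data-driven test has size asymptotic to its nominal level and power asymptotic to that of the Gaussian test with the same weight and known covariance.

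**Keywords:** High-dimensional mean; Moderate deviations; Heavy tails; Random integration of the difference

## 1. INTRODUCTION

High-dimensional mean tests are often used far in the tail. In genomic studies they are applied to many chromosomes or gene sets, with a multiplicity correction, and the measurements are frequently heavy-tailed. A useful limit theorem must then control the relative error of small probabilities under weak moment conditions.

Let $\mathbf X_1,\dots,\mathbf X_m$ and $\mathbf Y_1,\dots,\mathbf Y_n$ be two independent i.i.d. samples in $\mathbb R^p$, with means $\mu_1,\mu_2$ and unknown covariance matrices $\Sigma_1,\Sigma_2$. Put $N=\min(m,n)$. The problem is to test
$$H_0:\mu_1=\mu_2\quad vs\quad H_1:\mu_1\ne\mu_2. \tag{1.1}$$

Jiang et al. (2024) introduced the RID statistic, a weighted version of the statistic of Chen and Qin (2010). Their main result, Theorem 2, is a central limit theorem. It requires a factor model (E1), proportional sample sizes (E2), a local alternative (E3) and a trace condition (E4).

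Approximation by Gaussian quadratic forms removes restrictions of this kind (Xu et al., 2014; Wang and Xu, 2022; Huang et al., 2023; Wang, 2026a). These results control absolute errors. Wang (2026a, 2026b) also obtained finite-sample calibration under Gaussian or symmetry assumptions.

Relative error bounds for quadratic forms and Euclidean norms were proved by Fang et al. (2023) and Fang and Koike (2023). They need exponential moments and depend on the dimension. Self-normalization replaces exponential moments by finite ones for Student's statistic (Jing et al., 2003), and for Hotelling's statistic with dimension-dependent constants (Liu et al., 2026). We know of no published counterpart for sum-of-squares tests with unrestricted dimension and covariance. Table 1 summarizes the closest results.

Table 1: Approximations for sum-of-squares statistics with non-Gaussian data.

| Result | Moment assumption | Unrestricted dimension and spectrum | Error |
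|---|---|---|---|
| Jiang et al. (2024) | Factor model | No | Absolute |
| Wang and Xu (2022), Wang (2026a) | Fourth | Yes | Absolute |
| Huang et al. (2023) | Order in $(2,3]$ | Yes | Absolute |
| Fang et al. (2023) | Exponential | No | Relative |
| This paper (with an influence check) | Fourth | Yes | Relative |

Under a kurtosis bound weaker than E1, this paper establishes the following.

- On an event of small influence, the RID statistic obeys a Cramér-type theorem for tail probabilities down to $\exp\{-o(N^{1/3})\}$. Conditions E2–E4 are not needed, and the theorem of Jiang et al. (2024) is a corollary.
- A computable p-value has the same relative accuracy, under both the null and the alternative.
- The influence check cannot be omitted, and the range cannot be extended.

Section 2 states the results, Section 3 gives two examples showing their sharpness, and Section 4 contains some remarks. The proofs are in the supplementary materials at the end.

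## 2. METHODOLOGY AND MAIN RESULTS

For a weight function $w$ with second moment matrix $W$,
$$\int\{\delta^\top(\mu_1-\mu_2)\}^2w(\delta)\,d\delta=|d|^2,\qquad d=W^{1/2}(\mu_1-\mu_2).$$
The product weights of Jiang et al. (2024) give $W=\mathrm{diag}(\beta_i^2)+\mathbf a\mathbf a^\top$. We allow any deterministic positive semidefinite $W$. The RID statistic is
$$T=\frac{\sum_{i\ne j}\mathbf X_i^\top W\mathbf X_j}{m(m-1)}+\frac{\sum_{i\ne j}\mathbf Y_i^\top W\mathbf Y_j}{n(n-1)}-\frac{2\sum_{i,j}\mathbf X_i^\top W\mathbf Y_j}{mn},\qquad ET=|d|^2 .$$

Let $\Psi=W^{1/2}(\Sigma_1/m+\Sigma_2/n)W^{1/2}$, let $\lambda$ be its largest eigenvalue, and let $G\sim\mathcal N(0,\Psi)$. The Gaussian counterpart of $T-|d|^2$ is
$$Q=|G|^2-\mathrm{tr}\,\Psi+2\langle d,G\rangle,\qquad \sigma^2=\mathrm{Var}\,Q=2\,\mathrm{tr}\,\Psi^2+4d^\top\Psi d .$$
Write $H(x)=P(Q>x)$ and $\bar\Phi=1-\Phi$. Define the quantile $q(z)$ by $H(q(z))=\bar\Phi(z)$, and put $s_z=\sigma/z+\lambda$.

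Label the observations $1,\dots,M$, where $M=m+n$, with the first sample first. Let $T_I$ be the statistic recomputed after deleting the observations in $I$. We measure influence by
$$J_1=\max_i|T-T_{\{i\}}|,\qquad J_2=\max_{i<j}|T-T_{\{i\}}-T_{\{j\}}+T_{\{i,j\}}|,\qquad \iota_z=\max(J_1,\,z^2J_2).$$

### 2.1 Asymptotic properties

We use two conditions.

**C1.** There is a constant $K$ such that, for all $v\in\mathbb R^p$,
$$E\langle v,\mathbf X_1-\mu_1\rangle^4\le K(v^\top\Sigma_1v)^2,\qquad E\langle v,\mathbf Y_1-\mu_2\rangle^4\le K(v^\top\Sigma_2v)^2 .$$

**C2.** $\Psi\neq0$ and $N\to\infty$.

**Remark 1** Everything except $K$ may vary with $N$, so all limits are uniform over the models satisfying C1. Expanding the fourth power shows that E1 implies C1 with $K=3+\max(|\Delta_1|,|\Delta_2|)$, where $\Delta_1,\Delta_2$ are the excess kurtoses in E1. Condition C1 is equivalent to Assumption 2 of Wang and Xu (2022).

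**Theorem 1** *Assume C1–C2, and let $1\le z=o(N^{1/6})$. For every fixed $\kappa>0$,*
$$\sup_{x\le q(z)}\left|\frac{P\left(T-|d|^2>x,\ \iota_z\le\kappa s_z\right)}{P(Q>x)}-1\right|\to0 . \tag{2.1}$$
*In particular, $P(\iota_z\le\kappa s_z)\to1$.*

**Corollary 1** *Under C1–C2, $\sup_x|P(T-|d|^2>x)-H(x)|\to0$. If also $\lambda/\sigma\to0$, then $(T-|d|^2)/\sigma\to\mathcal N(0,1)$ in distribution.*

**Remark 2** Conditions E2–E4 give $d^\top\Psi d=o(\mathrm{tr}\,\Psi^2)$ and $\lambda^4\le \mathrm{tr}\,\Psi^4=o(\mathrm{tr}^2\Psi^2)$. The variance $\sigma^2_{m,n}$ of Jiang et al. (2024) equals $2\,\mathrm{tr}\,\Psi^2\{1+O(1/N)\}$. Hence Corollary 1 contains their Theorem 2.

### 2.2 Size and power of the proposed test

To estimate the null tail, we remove the means by differencing, as in Wang and Xu (2022). For $i\le\lfloor N/2\rfloor$, let
$$Z_i=W^{1/2}\left\{\frac{\mathbf X_{2i}-\mathbf X_{2i-1}}{\sqrt{2m}}+\frac{\mathbf Y_{2i}-\mathbf Y_{2i-1}}{\sqrt{2n}}\right\}.$$
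These vectors are i.i.d. and centered, with covariance $\Psi$.

Let $B$ be the smallest odd integer not less than $N^{1/3}$, and form $B$ disjoint blocks of $\ell=\lfloor N/(2B)\rfloor$ vectors. For block $b$, let $A_b$ be the $\ell\times\ell$ matrix with zero diagonal and off-diagonal entries $\langle Z_i,Z_j\rangle/\ell$. With $g\sim\mathcal N(0,I_\ell)$ independent of the data, put
$$\hat H_b(x)=P(g^\top A_bg>x\mid\text{data}),\qquad \hat H(x)=\operatorname{median}_{b\le B}\hat H_b(x).$$
The proposed p-value is
$$\hat p=\max\{\hat H(T),\,e^{-\hat t}\},\qquad \hat t=\sup\{t\ge0:\ tJ_1\le|T|,\ t^2J_2\le|T|\}. \tag{2.2}$$
Thus, if one observation accounts for a fraction $1/t$ of the statistic, no p-value below $e^{-t}$ is reported.

Let $c_\vartheta$ be the upper-$\vartheta$ quantile of $|G|^2-\mathrm{tr}\,\Psi$, and let
$$\beta(\vartheta)=P(|d+G|^2-\mathrm{tr}\,\Psi>c_\vartheta).$$
This is the power of the level-$\vartheta$ weighted sum-of-squares test for Gaussian data with known $\Psi$.

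**Theorem 2** *Assume C1–C2, and let $0<\vartheta\le1/2$ satisfy $\log(1/\vartheta)=o(N^{1/3})$. For arbitrary $\mu_1,\mu_2$,*
$$P(\hat p\le\vartheta)/\beta(\vartheta)\to1 .$$
*In particular, $P(\hat p\le\vartheta)/\vartheta\to1$ under $H_0$.*

Jiang et al. (2024) raised the question of choosing the weight adaptively. The uniformity in Theorem 2 and the union bound give one valid way to do so.

**Corollary 2** *Assume C1, and let $\mathcal W$ be a deterministic finite set of weights, each satisfying C2, with $\log|\mathcal W|=o(N^{1/3})$. For fixed $\vartheta\le 1/2$, the test that rejects when $\min_{W\in\mathcal W}\hat p_W\le\vartheta/|\mathcal W|$ has asymptotic level at most $\vartheta$.*

## 3. EXAMPLES

**Example 1.** *The influence check cannot be omitted.* Let $m=n=p=N$ and $W=I$, and let all coordinates be independent standardized $t_9$ variables. Then $H_0$ and E1–E4 hold. Write
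$$T=\frac{2X_{11}X_{21}}{N(N-1)}+(X_{11}+X_{21})V+T',$$
where $(V,T')$ is independent of $(X_{11},X_{21})$ and $ET'^2\le ET^2=O(1/N)$.

Suppose that $|X_{11}|,|X_{21}|>N$ and $T'>-1$. Then at least one of the sign patterns $(+,+)$ and $(-,-)$ gives $T>1$. Hence $P(T>1)\ge cN^{-18}$. For $z=7\sqrt{\log N}$ we have $q(z)\to0$ and $\bar\Phi(z)\le N^{-24}$. Therefore $P(T>q(z))/H(q(z))\to\infty$.

**Example 2.** *The range cannot be extended.* Let $p=1$, $W=1$, $m=n=N$ and $\mathbf Y_j=0$. Let $X_i$ be a standardized two-point variable with third moment $\gamma\ne0$, so that $X_i^2=1+\gamma X_i$. With $S=\sqrt N\bar X$,
$$(N-1)T=S^2-\gamma S/\sqrt N-1 .$$

Take $z=cN^{1/6}$ with $c>0$, and define $y$ by $2\bar\Phi(y)=\bar\Phi(z)$. Then $q(z)=(y^2-1)/N$, and $\{T>q(z)\}$ is the union of two events $\{\pm S>y+O(N^{-1/2})\}$. Cramér's theorem (Petrov, 1975, Chapter VIII) gives
$$P(T>q(z))/\bar\Phi(z)\to\cosh(\gamma c^3/6)>1 .$$
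Here $J_1\le C(|\bar X|/N+N^{-2})$, $J_2\le CN^{-2}$ and $s_z\ge1/N$. By Hoeffding's inequality, $P(\iota_z>\kappa s_z)$ is exponentially small in $N$. Thus (2.1) fails for every $c>0$.

## 4. DISCUSSION

Under bounded kurtosis, first- and second-order deletion differences are enough to restore the full Cramér range for the RID statistic, in any dimension. The proof screens the observations one at a time, discarding those that could appreciably change a Gaussian forecast of the tail probability. This screening depends on unknown parameters. The statistician never has to carry it out, because the influence check guarantees that deleting any small set has little effect.

Several questions remain. We give no rate of convergence in (2.1), and we have not studied (2.2) numerically. Example 2 shows that the range is optimal for the Gaussian reference law, but a skewness correction might reach further.

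## SUPPLEMENTARY MATERIALS

### S.1 Gaussian quadratic polynomials

We use two published facts about a standard Gaussian vector $g$.

- If $\varphi$ is convex, then $x\mapsto\Phi^{-1}\{P(\varphi(g)\le x)\}$ is concave (Ehrhard, 1983; see Paouris and Valettas, 2018, for this use).
- A polynomial in $g$ of degree at most two and variance $\sigma^2$ falls in an interval of length $y$ with probability at most $C\sqrt{y/\sigma}$ (Carbery and Wright, 2001).

Constants in this subsection are absolute.

**Lemma 1** *Let $Q$ be a convex polynomial in $g$ of degree at most two, with mean $0$ and variance $\sigma^2>0$. Let $\lambda$ be the largest eigenvalue of its quadratic part, and define $H,q,s_z$ as in Section 2.*

*(a) The function $q$ is convex, $-\sigma\le q(0)\le0$, and $q'(z)\asymp\sigma+\lambda z$ for $z\ge1$.*

*(b) For $z\ge1$, $y\ge0$ and $x\le q(z)+s_z$, we have $H(x-ys_z)\le e^{C(\sqrt y+y)}H(x)$.*

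*(c) For $y>0$, we have $P(0\le Q\le y)\ge c\min(1,y/\sigma)$.*

*Proof.* (a) Convexity is Ehrhard's inequality. Since $Q$ has the law of $q(g_1)$, Jensen's inequality gives $q(0)\le0$. A median lies within $\sigma$ of the mean, so $q(0)\ge-\sigma$. The Carbery–Wright bound gives $q(1)-q(0)\ge c\sigma$, and hence $q'\ge c\sigma$ on $[1,\infty)$.

In suitable coordinates, $Q=\lambda(g_1^2-1)+\beta g_1+Q'$, with $\beta\ge0$ and $Q'$ independent of $g_1$. Cantelli's inequality gives $P(Q'\ge-\sigma)\ge1/2$. Also $\bar\Phi(z/2)/2\ge\bar\Phi(z)$ for $z\ge2$. For such $z$ it follows that $q(z)\ge\lambda z^2/4-2\sigma$, so $q'(z)\ge\lambda z/4-\sigma$. Together with $q'\ge c\sigma$, this proves the lower bound.

For $0\le\theta\le1/(4\lambda)$ we have $\log Ee^{\theta Q}\le\theta^2\sigma^2$. Since $\bar\Phi(z)\ge e^{-2z^2}$ for $z\ge1$, Chernoff's bound gives $q(z)\le C(\sigma z+\lambda z^2)$. Now use $q'(z)\le\{q(2z)-q(z)\}/z$.

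(b) By (a), $q(z)+s_z\le q(Cz)$. For $1\le\zeta\le Cz$, the hazard rate of $Q$ at $q(\zeta)$ is at most $2\zeta/q'(\zeta)\le C/s_z$. Below $q(1)$ we have $H\ge\bar\Phi(1)$, and the Carbery–Wright bound applies, with $s_z\le2\sigma$.

(c) By (a), $q(\zeta_0)=0$ for some $\zeta_0\in[0,C]$. Chebyshev's inequality gives $q(\zeta_0+1)\le C\sigma$. By convexity, $q(\zeta_0+u)\le C\sigma u$ for $0\le u\le1$, which proves the claim. ∎

The next lemma shows that a Gaussian law weighted by a quadratic tail event is dominated by a moderate multiple of another Gaussian law. Let $\mathsf P$ be the law of $g$, and for $h>0$ put
$$f(y)=\{1+e^{-(y-x_0)/h}\}^{-1}. \tag{S.1}$$

**Lemma 2** *Let $Q$ be a convex polynomial in $g$ of degree at most two, and let $t\ge1$. There is a Gaussian law $\mathsf P^*$ such that*
$$f(Q)\,d\mathsf P\le Ct\,\{\mathsf Ef(Q)+e^{-t}\}\,d\mathsf P^*,$$
*and $\mathsf E^*|\Gamma g|^2\le2\|\Gamma\|_F^2+4t\|\Gamma\|^2$ for every matrix $\Gamma$.*

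*Proof.* If $\mathsf Ef(Q)<e^{-t}$, lower $x_0$ until equality holds. This only increases $f$, so we may assume $\mathsf Ef(Q)\ge e^{-t}$. If $Q$ is constant, take $\mathsf P^*=\mathsf P$. The same choice works when $\mathsf EQ\ge x_0$, because Lemma 1(c) then gives $\mathsf Ef(Q)\ge c$.

Otherwise let $\Lambda(\theta)=\log\mathsf Ee^{\theta Q}$. Take $\theta$ to be the smaller of $1/h$ and the positive root of $\Lambda'=x_0$, and put $d\mathsf P^*=e^{\theta Q-\Lambda(\theta)}d\mathsf P$. Since $f(y)\le e^{\theta(y-x_0)}$,
$$f(Q)\,d\mathsf P\le e^{\Lambda(\theta)-\theta x_0}\,d\mathsf P^* .$$
Integrating gives $\theta x_0-\Lambda(\theta)\le t$. Hence the relative entropy $\theta\Lambda'(\theta)-\Lambda(\theta)$ of $\mathsf P^*$ with respect to $\mathsf P$ is at most $t$.

In suitable coordinates $\mathsf P^*=\mathcal N(\mu,\mathrm{diag}(v_k))$, and so
$$|\mu|^2+\sum_k(\sqrt{v_k}-1)^2\le|\mu|^2+\sum_k(v_k-1-\log v_k)\le2t .$$
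This gives the bound on $\mathsf E^*|\Gamma g|^2$. It also gives
$$\mathrm{Var}^*(\theta Q)=\tfrac12\sum_k(v_k-1)^2+\sum_kv_k\mu_k^2\le Ct^2 .$$

It remains to show that
$$e^{\theta x_0-\Lambda(\theta)}\,\mathsf Ef(Q)=\mathsf E^*\{f(Q)e^{-\theta(Q-x_0)}\}\ge c/t.$$
If $\theta=1/h$, this quantity is at least $\mathsf P^*(Q\le x_0)/2\ge1/4$, by Lemma 1(a). Otherwise $\mathsf E^*Q=x_0$, and it is at least $\mathsf P^*(0\le Q-x_0\le1/\theta)/(2e)\ge c/t$, by Lemma 1(c). ∎

### S.2 Deleting observations

Put $\xi_i=W^{1/2}(\mathbf X_i-\mu_1)/m$ and $\omega_i=1/m$ for $i\le m$. Put $\xi_{m+j}=-W^{1/2}(\mathbf Y_j-\mu_2)/n$ and $\omega_{m+j}=1/n$ for $j\le n$. With $\Psi_i=\mathrm{Cov}\,\xi_i$,
$$\sum_i\Psi_i=\Psi,\qquad\Psi_i\preceq\omega_i\Psi,\qquad\sum_i\omega_i=2,\qquad\omega_i\le1/N.$$
By C1 and Minkowski's inequality,
$$E(\xi_i^\top\Gamma\xi_i)^2\le K\omega_i^2(\mathrm{tr}\,\Gamma\Psi)^2\qquad\text{for all }\Gamma\succeq0. \tag{S.2}$$

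Let
$$U(\xi)=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle+2\sum_i\langle d,\xi_i\rangle=\sum_{r=1}^5U_r(\xi).$$
The five components are the two within-sample sums, the cross sum and the two linear sums. Let $\xi^I$ be the array with $\xi_i$ replaced by zero for $i\in I$. Comparing denominators gives, for $|I|\le N/4$,
$$T_I-|d|^2=U(\xi^I)+O\Big(\frac{1+|I|}{N}\max_r|U_r(\xi^I)|\Big). \tag{S.3}$$

**Lemma 3** *If $|I|\le z^2\le N/4$, then $|T-T_I|\le C\iota_z|I|$, with $C$ absolute.*

*Proof.* Use the U-centering of Székely and Rizzo (2014) to write $\mathbf X_i^\top W\mathbf X_j=\bar h+\alpha_i+\alpha_j+\tilde h_{ij}$ for $i\neq j$, where $\sum_i\alpha_i=0$ and $\sum_{j\ne i}\tilde h_{ij}=0$. After deleting a set $I_1$ of $k$ indices, the average of this array is
$$\bar h-\frac{2\sum_{i\in I_1}\alpha_i}{m-k}+\frac{\sum_{i\ne j\in I_1}\tilde h_{ij}}{(m-k)(m-k-1)} .$$
Treat the second sample in the same way, and center the cross array by rows and columns. This yields
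$$T-T_I=\sum_{i\in I}\frac{a_i}{n_i(I)}+\sum_{i<j\in I}\frac{b_{ij}}{n_{ij}(I)} .$$
Here $a_i$ and $b_{ij}$ do not depend on $I$. The number $n_i(I)$ is the remaining size of the sample containing $i$, and $n_{ij}(I)$ counts the remaining pairs of the same type as $(i,j)$.

Taking $I=\{i\}$ gives $|a_i|/n_i\le J_1$. Taking $I=\{i,j\}$ gives $|b_{ij}|/n_{ij}\le J_2+CJ_1/N$. The denominators change by bounded factors as $I$ varies, and the lemma follows. ∎

### S.3 Proofs of Theorem 1 and Corollary 1

It suffices to consider an arbitrary sequence $x\le q(z)$. We prove that, for fixed $\kappa,\kappa'>0$ and $c_0\in(0,1]$,
$$P\left(T_I-|d|^2>x-\kappa's_z|I|\ \text{ for all }|I|\le c_0z^2\right)\le\{1+o(1)\}H(x), \tag{S.4}$$
$$P\left(T-|d|^2>x,\ \iota_z\le\kappa s_z\right)\ge\{1-o(1)\}H(x). \tag{S.5}$$
By Lemma 3, these two bounds imply (2.1).

The argument uses Lindeberg replacement; see Eichelsbacher and Löwe (2017) for its use in moderate deviation principles. Bounding an upper tail after deleting a few variables is in the spirit of the deletion method (Janson and Ruciński, 2004).

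Rescale $W$ so that $s_z=1$. Then $\lambda\le1$ and $\sigma\le z$. Fix $h\in(0,1)$, $L\ge2$ and $R\ge1$, take $f$ from (S.1), and set
$$\varepsilon=z^3/\sqrt N,\qquad\eta=1/\log N,\qquad\delta=e^{-Lz^2},\qquad F=f+\delta .$$
Then $|F^{(k)}|\le C_hF$ for $k\le3$, and $F(y+D)\le e^{|D|/h}F(y)$. Unless stated otherwise, constants may depend on $K,h,L,R,\kappa'$, and $N$ is large.

**Step 1: the screening rule.** Let $\gamma_i\sim\mathcal N(0,\Psi_i)$ be independent of each other and of the data. Put $G_i=\sum_{l>i}\gamma_l$ and
$$Q_i(y,a)=y+2\langle a,G_i\rangle+|G_i|^2-E|G_i|^2 .$$
We construct $(y_i,a_i)$ recursively from $(y_0,a_0)=(0,d)$. We stop at the first index $\tau$ with $|\Psi^{1/2}a_\tau|>Rz$, and set $\tau=\infty$ if there is none. Write $E_{i-1}$ and $P_{i-1}$ for conditioning on $\xi_1,\dots,\xi_{i-1}$.

At step $i\le\tau$, represent $(\gamma_l)_{l>i}$ as a linear image of a standard Gaussian vector $g$. Put $Q^\circ=Q_i(y_{i-1},a_{i-1})$ and $v=a_{i-1}+G_i$. Let $\mathsf P^*$ be the law constructed in Lemma 2 for $Q^\circ$ and $t=Lz^2$. With $\mathsf E$ and $\mathsf E^*$ integrating over $g$ only, define
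$$\rho_i^2=\mathsf E\langle\xi_i,v\rangle^2+\mathsf E^*\langle\xi_i,v\rangle^2+\xi_i^\top\Psi\xi_i+\langle\xi_i,\Psi a_{i-1}\rangle^2+\langle\xi_i,a_0\rangle^2+\langle\xi_i,a_{\min(i-1,m)}\rangle^2 .$$
Note that $\rho_i\ge|\langle\xi_i,a_{i-1}\rangle|$.

- If $\rho_i\le\eta$, we *keep* $i$ and set $y_i=y_{i-1}+2\langle\xi_i,a_{i-1}\rangle$ and $a_i=a_{i-1}+\xi_i$.
- Otherwise we *discard* $i$ and set $y_i=y_{i-1}+\kappa'$ and $a_i=a_{i-1}$.

We have $\rho_i^2=\xi_i^\top\Gamma\xi_i$ for a predictable $\Gamma\succeq0$, and Lemma 2 gives $\mathrm{tr}\,\Gamma\Psi\le Cz^2$. By (S.2),
$$E_{i-1}\rho_i^4\le C\omega_i^2z^4,\qquad P_{i-1}(i\text{ discarded})\le\pi_i:=C\omega_i^2z^4\log^4N=o(\omega_i\varepsilon). \tag{S.6}$$
We shall repeatedly use the following consequence of Hölder's inequality. If a product has at most two factors, each of conditional $L^4$-norm $O(z\sqrt{\omega_i})$, then restricting it to $\{i\text{ kept}\}$ changes its conditional mean by $O(\pi_i)$.

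**Step 2: a regular event.** The increments of $|\Psi^{1/2}a_i|^2$ are bounded by $3\eta$ in absolute value. Their conditional means are at most $\omega_iz^2$, and their conditional second moments are at most $9\omega_iR^2z^2$. Apply $e^u\le1+u+u^2$, valid for $|u|\le1$, with exponential parameter $1/36$. This gives
$$P(\tau\le M)\le\exp\{(1-R^2/72)z^2\}.$$
Choose $R$, depending only on $L$, so that this is at most $\delta/2$.

Let $I^*$ be the discarded set. Each $U_r(\xi^{I^*})$ is a linear combination of sums $\sum\langle\xi_i,v_i\rangle1\{i\text{ kept}\}$ over one sample, where $v_i$ is $a_0$, $a_{\min(i-1,m)}$ or $a_{i-1}$. The same argument, with parameters $\pm1$, shows that such a sum stopped at $\tau$ exceeds $R'z^2$ in absolute value with probability at most $2\exp\{(2R^2+1-R')z^2\}$. Hence, for a large enough $C$,
$$\mathcal B=\Big\{\tau=\infty,\ \max_r|U_r(\xi^{I^*})|\le Cz^2\Big\}\quad\text{satisfies}\quad P(\mathcal B^c)\le\delta. \tag{S.7}$$

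**Step 3: one replacement.** Define the forecast $u_i=\mathsf EF(Q_i(y_i,a_i))$. Then $u_0=EF(Q)$ and $u_M=F(y_M)$.

We also need a weighted forecast. Fix $j$ and a set $\mathcal J\subset\{j+1,\dots,M\}$. Put $b=|\Psi^{1/2}\xi_j|$ and $\psi(y)=(y^2+b^2)^2$. For $i\ge j$, let
$$u_i^\psi=\mathsf E\Big[F(Q_i(y_i,a_i))\,\psi\Big(\Big\langle\xi_j,\sum_{l\in\mathcal J,\,l\le i}\xi_l+\sum_{l\in\mathcal J,\,l>i}\gamma_l\Big\rangle\Big)\Big].$$
This vanishes almost surely when $b=0$, so we assume $b>0$. We claim that, at every step that is performed,
$$\big|E_{i-1}[u_i;\,i\text{ kept}]-u_{i-1}\big|\le C\omega_i\varepsilon\,u_{i-1},\qquad u_i\le Cu_{i-1}, \tag{S.8}$$
$$E_{i-1}[u_i^\psi;\,i\text{ kept}]\le(1+C\omega_i)u_{i-1}^\psi\quad(i>j),\qquad E_{j-1}[u_j^\psi;\,j\text{ kept}]\le C\omega_j^2z^4u_{j-1}. \tag{S.9}$$

*The weighted laws.* Let $\bar u=\mathsf EF(Q^\circ)\ge\delta$. For $i>j$, the argument of $\psi$ with term $i$ omitted has the form $X=X_0+b\zeta$. Here $X_0$ is predictable, and $\zeta$ is linear in $g$ with variance at most one. Let $\nu$ be the probability law proportional either to $F(Q^\circ)\,d\mathsf P$ or to $F(Q^\circ)\psi(X)\,d\mathsf P$.

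The ratio $\psi(X)/\psi(X_0)$ and its reciprocal are at most $4(1+\zeta^2)^2$. Also $\mathsf E[F(Q^\circ);|\zeta|\le Cz]\ge\bar u/2$, since $\mathsf P(|\zeta|>Cz)\le\delta/4$. In both cases, therefore,
$$d\nu\le Cz^4(1+\zeta^2)^2\,F(Q^\circ)\,d\mathsf P/\bar u ,$$
with $\zeta=0$ in the first case. This has two consequences.

First, $\|d\nu/d\mathsf P\|_{L^2(\mathsf P)}\le e^{Cz^2}$. If $\|\Gamma\|\le1$ and $|v_0|^2+\|\Gamma\|_F^2\le Cz^2$, then $\mathsf E\exp(|v_0+\Gamma g|^2/8)\le e^{Cz^2}$. The Cauchy–Schwarz and Jensen inequalities now give
$$E_\nu\exp\{|v_0+\Gamma g|^2/(16z^2)\}\le C . \tag{S.10}$$
This applies to $\Psi^{1/2}v$, to $\Psi^{1/2}$ times any partial sum of $(\gamma_l)_{l>i}$, and to any linear form in $g$ of variance at most one.

Second, Lemma 2 gives $F(Q^\circ)\,d\mathsf P/\bar u\le d\mathsf P+Cz^2d\mathsf P^*$ and $\mathsf E^*\zeta^2\le Cz^2$. So, for every $V\ge0$,
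$$E_\nu V\le Cz^{10}\{(\mathsf EV^2)^{1/2}+(\mathsf E^*V^2)^{1/2}\}.$$
Put $D=2\langle\xi_i,v\rangle$. For fixed $\xi_i$, it is Gaussian under both $\mathsf P$ and $\mathsf P^*$, with second moment at most $4\rho_i^2$. If $i$ is kept, then $\rho_i\le1/\log N$, and hence
$$E_\nu\big[(1+D^4)e^{2|D|/h};\,|D|>1\big]\le Cz^{10}e^{-c/\rho_i^2}\le N^{-2}\rho_i^4 . \tag{S.11}$$
In particular, $E_\nu e^{2|D|/h}\le C$ for every kept value of $\xi_i$.

Let $\tilde E$ integrate over independent $g\sim\nu$, $\xi_i$ and $\gamma_i$. Fubini's theorem, (S.2) and (S.10) give $\tilde ED^4\le C\omega_i^2z^4$. Combining this with (S.6) and (S.11),
$$\tilde E\big[D^4e^{2|D|/h};\,i\text{ kept}\big]\le C\omega_i^2z^4 . \tag{S.12}$$
The Gaussian increment is $D'=2\langle\gamma_i,v\rangle+|\gamma_i|^2-\mathrm{tr}\,\Psi_i$. By (S.10), $\mathrm{tr}\,\Psi_i^2\le\omega_i^2z^2$ and $\omega_iz^2\to0$, it satisfies $\tilde ED'^8\le C\omega_i^4z^8$ and $\tilde Ee^{4|D'|/h}\le C$. So (S.12) holds for $D'$ without any restriction.

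*Proof of (S.8).* Use the first choice of $\nu$, and put $\varphi(D)=F(Q^\circ+D)/F(Q^\circ)$. Then $u_{i-1}=\bar u\,\tilde E\varphi(D')$, and $u_i=\bar u\,E_\nu\varphi(D)$ when $i$ is kept. Taylor's formula gives
$$\varphi(D)=1+c_1D+c_2D^2+O(|D|^3e^{|D|/h}),$$
where $c_1,c_2$ are bounded functions of $g$. By (S.6) and (S.12), both $\tilde E[\varphi(D);i\text{ kept}]$ and $\tilde E\varphi(D')$ equal
$$1+4E_\nu[c_2\,v^\top\Psi_iv]+O(\omega_i\varepsilon).$$
The middle term is $O(\omega_iz^2)=o(1)$. Thus $\bar u\asymp u_{i-1}$, and the first bound in (S.8) follows. The second follows from (S.11) if $i$ is kept, and from $u_i\le e^{\kappa'/h}\bar u$ otherwise.

*Proof of (S.9).* For $i>j$, use the second choice of $\nu$. Put $\Delta=1\{i\in\mathcal J\}\langle\xi_j,\xi_i\rangle/b$, so that $\tilde E\Delta^4\le C\omega_i^2$. Inserting $\xi_i$ multiplies the weight by
$$\varphi(D)\frac{\psi(X+b\Delta)}{\psi(X)}=\varphi(D)+c_3\Delta+c_1c_3D\Delta+O\big\{e^{|D|/h}(D^2|\Delta|+\Delta^2+\Delta^4)\big\},$$
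where $c_3$ is a bounded function of $g$.

On $\{i\text{ kept}\}$, the remainder has mean $O(\omega_i^{3/2}z^2+\omega_i)=O(\omega_i)$. This uses (S.12), (S.11) and the fact that $\Delta$ does not depend on $g$. The same expansion and remainder bound hold for $\gamma_i$, by the Cauchy–Schwarz inequality. As above, the first three terms have the same mean for the kept $\xi_i$ and for $\gamma_i$, up to $O(\omega_i\varepsilon)$, and this mean is $1+o(1)$. This proves the first bound.

For the second bound, use the first choice of $\nu$ at step $j$, and put $G_{\mathcal J}=\sum_{l\in\mathcal J}\gamma_l$. When $j$ is kept,
$$u_j^\psi=\bar u\,E_\nu\big[\varphi(D)(\langle\xi_j,G_{\mathcal J}\rangle^2+b^2)^2\big].$$
On $\{|D|\le1\}$, $\varphi$ is bounded, so (S.2) and (S.10) bound the mean contribution by $C\bar u\,\omega_j^2z^4$. On $\{|D|>1\}$, the Cauchy–Schwarz inequality, (S.10) and (S.11) bound the contribution by $C\bar u\,b^4z^4/N$. Since $Eb^4\le C\omega_j^2z^4$, (S.9) follows.

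**Step 4: proof of (S.4).** We have $Ef(Q)=EH(x_0+hV)$, where $V$ is standard logistic. By Lemma 1(b), for $x_0=x\pm\sqrt h$,
$$Ef(Q)/H(x)\to1\quad\text{as }h\to0,\ \text{uniformly in }N. \tag{S.13}$$
Also $\delta\le e^{2-L}H(x)$.

Take $x_0=x-\sqrt h$. By (S.6) and (S.8),
$$E[F(y_M);\tau\ge M]\le e^{C\varepsilon}u_0.$$
Moreover,
$$P(|I^*|>c_0z^2)\le\Big(\sum_i\pi_i\Big)^{\lfloor c_0z^2\rfloor+1}=o(\delta).$$

Suppose that $\mathcal B$, the bound $|I^*|\le c_0z^2$ and the event in (S.4) all hold. Applying (S.3) with $I=I^*$ gives
$$y_M=U(\xi^{I^*})+\kappa'|I^*|>x-Cz^4/N.$$
The probability in (S.4) is therefore at most
$$\{1+o(1)\}(1+e^{-1/\sqrt h})u_0+2\delta.$$
Divide by $H(x)$, and let $N\to\infty$, then $L\to\infty$, then $h\to0$. This proves (S.4).

**Step 5: proof of (S.5).** Take $x_0=x+\sqrt h$. Let $\mathcal E_i$ be the event that $\tau\ge i$ and the first $i$ observations are kept. By (S.8),
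$$E[u_i;\mathcal E_i]\ge(1-C\omega_i\varepsilon)E[u_{i-1};\mathcal E_{i-1}]-2P(\tau=i-1).$$
Hence $E[u_M;\mathcal E_M]\ge\{1-o(1)\}u_0-2\delta$.

Iterating (S.8) and (S.9) gives
$$E\Big[\Big\langle\xi_j,\sum_{l\in\mathcal J}\xi_l\Big\rangle^4u_M;\,\mathcal E_M\Big]\le C\omega_j^2z^4u_0 .$$
For $j<i$, apply the second bound in (S.8) together with (S.2) at steps $i$ and $j$, and the first bound at all other steps. This gives
$$E[\langle\xi_i,\xi_j\rangle^4u_M;\,\mathcal E_M]\le C\omega_i^2\omega_j^2z^4u_0 .$$

Let $\mathcal D$ be the part of $\mathcal E_M\cap\mathcal B$ on which both of the following hold:

- $|\langle\xi_i,\xi_j\rangle|\le\varepsilon^{1/4}z^{-2}$ for all $i\ne j$;
- $|\langle\xi_j,\sum_{l\in\mathcal J}\xi_l\rangle|\le\varepsilon^{1/4}$ for all $j$, where $\mathcal J$ is the set of indices after $j$ in either one of the samples.

Since $\sum_i\omega_i^2\le2/N$, Markov's inequality shows that these two restrictions reduce $E[u_M;\mathcal E_M]$ by at most
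$$Cu_0\{z^{12}/(N^2\varepsilon)+z^4/(N\varepsilon)\}=o(u_0).$$
Therefore $E[f(U(\xi));\mathcal D]\ge\{1-o(1)\}u_0-5\delta$.

On $\mathcal D$, setting one or two of the $\xi_i$ to zero changes each $U_r$ by $O(\eta+\varepsilon^{1/4})$. Indeed, the screening rule controls the inner products with $d$ and with sums of earlier terms, and $\mathcal D$ controls the rest. The second differences of $U$ are $2\langle\xi_i,\xi_j\rangle$. By (S.3), uniformly on $\mathcal D$,
$$T-|d|^2=U(\xi)+o(1),\qquad\iota_z=O(\eta+\varepsilon^{1/4}+z^4/N)=o(1).$$
It follows that
$$E[f(T-|d|^2);\iota_z\le\kappa]\ge\{1-o(1)\}u_0-5\delta.$$

The part of this expectation on $\{T-|d|^2\le x\}$ is at most
$$\sum_{k\ge0}e^{-1/\sqrt h-k/h}\,P(T-|d|^2>x-k-1,\ \iota_z\le\kappa)\le Ce^{-1/\sqrt h}H(x)$$
for small $h$, with $C$ absolute. Here we used Lemma 3, Lemma 1(b) and (S.4), which is uniform in $x\le q(z)$. Applying (S.13) and taking limits as in Step 4 proves (S.5), and hence (2.1). The last assertion of Theorem 1 follows by letting $x\to-\infty$. ∎

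*Proof of Corollary 1.* Apply Theorem 1 with $z\to\infty$, and use monotonicity for $x>q(z)$. For $r\ge3$, the $r$th cumulant of $Q$ is
$$2^{r-1}(r-1)!\,(\mathrm{tr}\,\Psi^r+r\,d^\top\Psi^{r-1}d)\le C_r\lambda^{r-2}\sigma^2.$$
So $Q/\sigma$ is asymptotically standard normal when $\lambda/\sigma\to0$. ∎

### S.4 Proof of Theorem 2

Write $A=A_1$, and let the subscript $0$ indicate $d=0$. The $Z_i$ satisfy C1 with constant $\max(K,3)$. The proof of the next lemma follows a resolvent trace through rank-one updates, in the spirit of Srivastava and Vershynin (2013).

**Lemma 4** *Let $u>0$ satisfy $u\lambda<1$ and $\mathrm{tr}\{(u\Psi)^2(I-u\Psi)^{-1}\}\le t$, where $t\ge1$ and $t^2/\ell\to0$. Then $I-uA\succ0$ with probability tending to one, and*
$$\log\det(I-uA)=\log\det(I-u\Psi)+u\,\mathrm{tr}\,\Psi+o_P(1).$$

*Proof.* Rescale so that $u=1$, and work on the range of $\Psi$. Put $V_i=\Psi^{-1/2}Z_i$ and
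$$\Omega_k=\Psi^{-1}-\Big(1-\frac k\ell\Big)I-\sum_{i\le k}\frac{V_iV_i^\top}{\ell+|Z_i|^2},\qquad t_k=\mathrm{tr}(\Omega_k^{-1}-\Psi),$$
$$\mathcal L_k=\log\det(\Psi\Omega_k)+\sum_{i\le k}\log\Big(1+\frac{|Z_i|^2}\ell\Big)+\Big(1-\frac k\ell\Big)\mathrm{tr}\,\Psi .$$
Then $t_0\le t$ and $\mathcal L_0=\log\det(I-\Psi)+\mathrm{tr}\,\Psi$. By Schur complements, $\Omega_\ell\succ0$ implies $I-A\succ0$ and $\mathcal L_\ell=\log\det(I-A)$.

Suppose that $k<\ell$, $\Omega_k\succ0$ and $t_k\le2t$. The matrix $\Pi=(\Omega_k+I/\ell)^{-1}$ satisfies $\Psi\preceq\Pi\preceq\Omega_k^{-1}$. Hence $\mathrm{tr}(\Pi-\Psi)\le2t$ and $\|\Pi\|_F\le3t$.

Put $V=V_{k+1}$ and $r=V^\top(\Pi-\Psi)V/\ell$. Conditionally on the past, $r$ has mean $\mathrm{tr}(\Pi-\Psi)/\ell$ and second moment $O(t^2/\ell^2)$. On $\{r\le1/2\}$, the rank-one update formulas give $\Omega_{k+1}\succ0$ and
$$\mathcal L_{k+1}-\mathcal L_k=\log(1-r)-\log\det(I-\Pi/\ell)-\mathrm{tr}\,\Psi/\ell,$$
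$$t_{k+1}-t_k=\frac{V^\top\Pi^2V}{\ell(1-r)}-\mathrm{tr}\{\Pi^2(\ell I-\Pi)^{-1}\}.$$

In each line the first-order terms cancel in conditional mean. Consequently the increments of $\mathcal L_k$ and of $t_k/t$, multiplied by $1\{r\le1/2\}$, have conditional mean and second moment $O(t^2/\ell^2)$.

Stop when $t_k>2t$, or just before a step with $r>1/2$. The latter occurs with probability $O(t^2/\ell)$. By Doob's inequality, both stopped processes stay within $O_P(t/\sqrt\ell)$ of their initial values. So with probability tending to one there is no stopping, and $\mathcal L_\ell-\mathcal L_0=o_P(1)$. ∎

**Lemma 5** *If $z\ge1$, $z^4/\ell\to0$ and $x\in[q_0(-1),q_0(z)]$ is deterministic, then $\hat H_1(x)/H_0(x)\to1$ in probability.*

*Proof.* The cumulant generating functions of $Q_0$ and $g^\top Ag$ are
$$\Lambda(\theta)=-\tfrac12\log\det(I-2\theta\Psi)-\theta\,\mathrm{tr}\,\Psi,\qquad\hat\Lambda(\theta)=-\tfrac12\log\det(I-2\theta A).$$
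Let $\bar x=\max(x,\sigma_0)$, define $\theta>0$ by $\Lambda'(\theta)=\bar x$, and put $b^2=\Lambda''(\theta)$.

We have $\theta\le\min\{\bar x/\sigma_0^2,1/(2\lambda)\}$. So Lemma 1(a) gives
$$\mathrm{tr}\{(2\theta\Psi)^2(I-2\theta\Psi)^{-1}\}=2\theta\bar x\le Cz^2 .$$
If $\theta\le1/(4\lambda)$, then $\sigma_0\le\bar x\le2\theta\sigma_0^2$. Otherwise $\theta\sigma_0>\sqrt2/4$. In both cases $\theta b\ge\theta\sigma_0>1/3$. Also $b\ge\sqrt2\lambda/(1-2\theta\lambda)$.

Hence, for $|v|\le1/4$, the point $\theta+v/b$ lies in $(0,2\theta)$ and below $1/(2\lambda)$, and the displayed trace grows there by a factor of at most $8$. Lemma 4 gives
$$\hat\Lambda(\theta+v/b)-\Lambda(\theta+v/b)\to0\quad\text{in probability}. \tag{S.14}$$

Let $V$ and $\hat V$ have the laws of $(Q_0-\bar x)/b$ and $(g^\top Ag-\bar x)/b$ after the two quadratic forms are exponentially tilted with parameter $\theta$. With $y=(x-\bar x)/b\in[-C,0]$,
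$$\frac{\hat H_1(x)}{H_0(x)}=e^{\hat\Lambda(\theta)-\Lambda(\theta)}\,\frac{E[e^{-\theta b\hat V};\hat V>y\mid\text{data}]}{E[e^{-\theta bV};V>y]} . \tag{S.15}$$

We argue along subsequences. The variable $V$ is a standardized sum of centered $\chi_1^2$ variables with nonnegative coefficients. As in Wang and Xu (2022, Corollary 1), we may assume that it converges in law to
$$V_\infty=a_0g_0+\sum_{k\ge1}a_k(g_k^2-1),\qquad a_k\ge0,\quad \mathrm{Var}\,V_\infty=1.$$
Its moment generating function is uniformly bounded on $[-1/2,1/2]$, so it converges on $[-1/4,1/4]$. We may also assume that (S.14) holds almost surely for rational $v$. Then, almost surely, $\hat V$ converges in law to $V_\infty$ as well.

If $\theta b$ stays bounded, (S.15) tends to one, because $V_\infty$ has no atoms and $P(V_\infty>0)>0$.

Now suppose that $\theta b\to\infty$. Then eventually $y=0$, since $\bar x=\sigma_0$ implies $2\theta\bar x\le2$ and hence $\theta b\le C$. It suffices to show that the densities of $V$ and $\hat V$ converge, uniformly near zero, to a continuous density of $V_\infty$ that is positive at zero. Both variables have the form $\text{const}+\sum_k\alpha_kg_k^2$ with real $\alpha_k$. There are two cases.

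*Case 1: $a_0>0$, or at least three of $a_1,a_2,\dots$ are positive.* The characteristic function $\phi$ of either variable satisfies $|\phi(u)|^{-4}=\prod_k(1+4\alpha_k^2u^2)$. These polynomials have nonnegative coefficients and converge pointwise to $e^{2a_0^2u^2}\prod_{k\ge1}(1+4a_k^2u^2)$. By Vitali's theorem their coefficients converge, and the limiting coefficient of $u^6$ is positive. So eventually $|\phi(u)|\le C|u|^{-3/2}$, and Fourier inversion gives uniform convergence of the densities.

The limit density is positive at zero. Either $V_\infty$ is normal, or it is the sum of some $a_k(g_k^2-1)$, whose density is positive on $(-a_k,\infty)$, and an independent centered variable.

*Case 2: $V_\infty=a_1(g_1^2-1)+a_2(g_2^2-1)$.* Its density is continuous, positive and strictly decreasing on $(-a_1-a_2,\infty)$. The laws of $V$ and $\hat V$ are self-decomposable, being shifted convolutions of real multiples of gamma laws. Every self-decomposable law is unimodal (Yamazato, 1978). The upper limit of their modes is at most $-a_1-a_2$, because the limiting distribution function is strictly concave beyond that point. Their distribution functions are therefore eventually concave near zero, and so their derivatives converge uniformly there. ∎

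*Proof of Theorem 2.* Put $t=\log(1/\vartheta)$ and $z=\max\{1,\bar\Phi^{-1}(\vartheta/2)\}$. Then $z^2\asymp t$ and $z^4/\ell\to0$. Write $s=s_z$ and $s^0=\sigma_0/z+\lambda\le s$. Fix $\epsilon\in(0,1/2)$, and let $\underline c=c_{(1+\epsilon)\vartheta}$ and $\overline c=c_{(1-\epsilon)\vartheta}$.

By Lemma 5, each block satisfies $\hat H_b(\overline c)\le\vartheta<\hat H_b(\underline c)$, except with some probability $\pi\to0$. The blocks are independent, so the usual median-of-means bound shows that $\hat H$ violates these inequalities with probability at most $(4\pi)^{B/2}=o(\vartheta)$. Outside this event,
$$\{T>\overline c,\ \hat t\ge t\}\subset\{\hat p\le\vartheta\}\subset\{T>\underline c,\ \hat t\ge t\}. \tag{S.16}$$

Anderson's (1955) inequality gives $\beta(\vartheta')\ge\vartheta'$ for every $\vartheta'$. Hence the exceptional event is negligible, and $\overline c-|d|^2\le q(z)$. Lemma 1(a) gives $\overline c-\underline c\le C\epsilon s^0$, and Lemma 1(b) then gives
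$$\beta((1\pm\epsilon)\vartheta)/\beta(\vartheta)=1+O(\sqrt\epsilon).$$
It therefore suffices to show, for $c^*\in\{\underline c,\overline c\}$, that
$$P(T>c^*,\ \hat t\ge t)\sim H(c^*-|d|^2). \tag{S.17}$$
By passing to subsequences, we need only consider three cases. In the last two, $c^*\asymp s^0z^2$ by Lemma 1(a), and we use $s\le s^0+2\sqrt{s^0}\,|d|/z$.

*Case I: $t$ is bounded.* Theorem 1 gives $\iota_z=o_P(\sigma)$. Corollary 1 and the Carbery–Wright bound give $\sigma/|T|=O_P(1)$. So $P(\hat t\ge t)\to1$, and (S.17) follows from Corollary 1.

*Case II: $t\to\infty$ and $|d|^2/(s^0z^2)\to\infty$.* Here $\sigma=o(|d|^2)$ and $s=o(|d|^2/z^2)$. Thus $T/|d|^2\to1$ in probability and $\iota_z=o_P(|d|^2/z^2)$. Both sides of (S.17) tend to one.

*Case III: $t\to\infty$ and $|d|^2=O(s^0z^2)$.* Here $c^*\asymp sz^2$. For a small fixed $\kappa$, the inequalities $T>c^*$ and $\iota_z\le\kappa s$ imply $\hat t\ge t$. So (S.5) gives the lower bound in (S.17).

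Conversely, $T>c^*$ and $\hat t\ge t$ imply $\iota_z\le CT/z^2$. By Lemma 3, for a small fixed $c_0$ and all $|I|\le c_0z^2$,
$$T_I\ge T(1-C|I|/z^2)>c^*-C's|I| .$$
So (S.4) gives the upper bound. This proves (S.17), and letting $\epsilon\to0$ completes the proof. ∎
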